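\documentclass[a4paper]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[breaklinks,colorlinks=true,allcolors=black]{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\DYN}{DYN}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Mixing predictions and covering formulations for $k$-server:\\ a classification of all metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online algorithm with $\ell$ predictors should ideally compete with their best dynamic combination. For weighted paging this is possible with ratio $O(\log\ell)$, whereas for $k$-server and metrical task systems on general metrics the optimal ratio is $\Theta(\ell^2)$. We determine where the boundary lies. On a family of metric spaces that are, up to bounded distortion, trees of bounded depth, both problems have $O(\log\ell)$-competitive algorithms, regardless of the number of servers or points. On every other family the ratio is $\Omega(\ell)$. The same boundary separates polynomial from exponential deterministic ratios.
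We also settle when $k$-server has an online covering formulation: exactly when the metrics are weighted stars whose leaves are replaced by clusters of bounded size. In general, rounding a covering LP of any size loses a factor $\Omega(\log^2k)$, which is as much as one loses by ignoring the LP. This remains true if packing constraints with constant slack are allowed.
\end{abstract}

\section{Introduction}

Learning-augmented algorithms use predictions about the input to get around the worst-case bounds of competitive analysis. Often several predictors are at hand and none of them is good throughout. One then wants to do nearly as well as their best \emph{dynamic} combination, which may follow a different predictor in every step.

Methods for competing with the best single algorithm in a list are classical \citep{FRR90,BB00}. For the dynamic benchmark, \citet{AGKP22} obtained a ratio of $O(\log\ell)$ with $\ell$ predictors for online covering problems, weighted paging among them, and asked about the $k$-server problem. \citet{ACEPS23} showed that on general metrics the answer is $\Theta(\ell^2)$, both for $k$-server and for metrical task systems (MTS), by relating the question to layered graph traversal \citep{BCR22,BCR23}.

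This leaves an exponential gap between weighted stars, where $k$-server is weighted paging, and general metrics. The gap matters. Without any predictions, $k$-server admits a ratio of $O(\log^2k)$ on hierarchically separated trees (HSTs) \citep{BCLLM18} and, by a recent preprint, on all metrics \citep{OpenAI26}. A guarantee of $\ell^2$ is therefore of use only for fewer than about $\log k$ predictors. On which metrics can predictors be mixed at logarithmic cost?

An older question is closely related. The $O(\log k)$-competitive algorithm for weighted paging solves a covering LP online and rounds the solution \citep{BBN07}, and several works have sought to carry this method over to $k$-server \citep{BBN10,GKP21}. \citet{ACEPS23} deduced from their lower bound that HSTs admit no covering formulation that is \emph{configuration-encoding}, meaning that the variables in the current constraints depend only on the current server positions. Their theorem does not address formulations whose variables record the past. On which metrics does $k$-server have a covering formulation of any kind?

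We answer both questions for every family of finite metric spaces. The two answers differ: logarithmic mixing is possible on strictly more metrics than covering formulations can reach.

\subsection{Preliminaries}

\paragraph{Servers and tasks.}
Let $(M,d)$ be a metric space with $n$ points and let $k<n$. A \emph{configuration} is a $k$-subset of $M$, and moving between configurations costs their minimum matching distance. An algorithm starts in a configuration $C_0$. At time $t$ it sees penalties $c_t\colon M\to[0,\infty]$, moves to a configuration $C_t$, and pays the \emph{service cost} $\sum_{p\notin C_t}c_t(p)$ in addition to its movement. In the \emph{$k$-server problem}, $c_t$ is infinite at a requested point $r_t$ and zero elsewhere. \emph{MTS} is the case $k=n-1$: the state is the one point without a server, called the \emph{hole}. A $k$-server solution is \emph{lazy} if its only moves bring a single server to an uncovered request. Every algorithm can be made lazy at no extra cost \citep{MMS90}.

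\paragraph{Predictions.}
Together with $c_t$, the algorithm receives configurations $C_t^1,\dots,C_t^\ell$ from $\ell\ge2$ predictors. We may assume that all have finite service cost, replacing the others by duplicates. As in \citet{ACEPS23}, $\DYN$ is the least cost of an offline solution that is in one of the predicted configurations at every time. An algorithm is $\rho$-competitive against $\DYN$ if its expected cost is at most $\rho\cdot\DYN$ plus a constant. Throughout, additive constants may depend on anything but the input sequence, and the adversary is oblivious. The \emph{mixing ratio} of a family $\mathcal M$ of finite metric spaces is the supremum of the optimal $\rho$ over all $M\in\mathcal M$ and, for $k$-server, over all $k$. It is a function of $\ell$.

\paragraph{Metric spaces.}
Two metrics on one set are \emph{$D$-equivalent} if, after scaling one of them, $d\le d'\le Dd$. A \emph{tree of depth $h$} is the metric on the leaves of a rooted tree with arbitrary degrees and edge lengths in which every leaf is at most $h$ edges from the root. A family is \emph{shallow} if there are $D$ and $h$ such that each of its spaces is $D$-equivalent to a tree of depth $h$.

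The \emph{bottleneck distance} $u(p,q)$ is the least $r$ such that a chain of points of $M$ leads from $p$ to $q$ in steps of length at most $r$. It is an ultrametric, and $u\le d$. We write $W$ for the earth mover's distance, and $x_+=\max\{x,0\}$.

\paragraph{Covering formulations.}
Fix $M$, $k$ and $C_0$. An online covering LP has countably many variables $x_i\in[0,1]$ and an objective $c^\intercal x$ with $c\ge0$. At time $t$ it acquires constraints $\langle\alpha,x\rangle\ge\beta$ with $\alpha,\beta\ge0$, determined by $r_1,\dots,r_t$. A \emph{monotone algorithm} sees the requests online and maintains a feasible solution $x(t)$ that is non-decreasing in $t$. The LP is a \emph{covering formulation with loss $\gamma$} if the following hold.
\begin{itemize}
\item[(F1)] Every lazy solution $A$ yields non-decreasing feasible solutions $x(t,A)$ of cost at most $\cost(A)$. The conversion is online: $x(t,A)$ depends only on the requests and the moves of $A$ up to time $t$.
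\item[(F2)] For every monotone algorithm, some randomized online $k$-server algorithm pays in expectation at most $\gamma$ times its cost, plus a constant.
\end{itemize}
This is the definition of \citet{ACEPS23}, with the loss made explicit and with no bound on the size of the LP.

\subsection{Our results}

Our main result classifies all families of metrics by their mixing ratio.

\begin{theorem}\label{thm:main}
For every family $\mathcal M$ of finite metric spaces, the mixing ratios of $k$-server and of MTS are both as follows, with constants depending on $\mathcal M$.
\begin{center}\normalfont
\begin{tabular}{lcc}
\hline
$\mathcal M$ & randomized & deterministic\\
\hline
spaces of bounded size & $\Theta(1)$ & $\Theta(1)$\\
shallow, spaces of unbounded size & $\Theta(\log\ell)$ & $\ell^{\Theta(1)}$\\
not shallow & $\Omega(\ell)$ and $O(\ell^2)$ & $2^{\Theta(\ell)}$\\
\hline
\end{tabular}
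\end{center}
\end{theorem}

In particular, any randomized ratio $o(\ell)$ can be improved to $O(\log\ell)$, and any deterministic ratio $2^{o(\ell)}$ can be improved to a polynomial. The algorithmic half of the theorem has the following quantitative form.

\begin{theorem}\label{thm:tree}
On trees of depth $h$, there are randomized algorithms with ratio $O(h^2\log\ell)$ for MTS and $O(h^3\log\ell)$ for $k$-server against $\DYN$. On HSTs of depth $h$, the ratio for $k$-server is $O(h^2\log\ell)$. On all trees of depth $h$, both problems have deterministic algorithms with ratio $\ell^{O(h)}$.
\end{theorem}

These bounds do not depend on $k$, $n$ or the edge lengths. We are not aware of an earlier $k$-server bound of this kind below $O(\ell^2)$, even for depth two. The randomized ratio must grow at least linearly with $h$ when $\ell\ge h$ (Lemma~\ref{lem:rand}). We do not determine the optimal exponent of $h$, nor the exact randomized ratio in the last row of the table.

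The same method extends logarithmic mixing from monotone covering problems to fully dynamic packing and covering. A \emph{positive body} is a subset of $\R_{\ge0}^n$ given by covering constraints $\langle\alpha,x\rangle\ge\beta$ and packing constraints $\langle\alpha,x\rangle\le\beta$, with $\alpha,\beta\ge0$. A point lies in it \emph{with slack $\epsilon$} if it is feasible once the right-hand sides of the packing constraints are multiplied by $1+\epsilon$. Chasing such bodies captures the fractional versions of set cover, matching and load balancing with recourse. \citet{BBLS23} achieve a ratio of $O(\epsilon^{-1}\log(n/\epsilon))$ for it, where $n$ can be reduced to the row sparsity. We replace $n$ by $\ell$.

\begin{theorem}\label{thm:positive}
Suppose that positive bodies arrive online, each with $\ell$ predicted points inside it, and that movement is measured in a weighted $\ell_1$ norm, starting from $0$. A deterministic algorithm can stay in the current body with slack $\epsilon\in(0,1]$ and be $O(\epsilon^{-1}\log(\ell/\epsilon))$-competitive against $\DYN$.
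\end{theorem}

We turn to covering formulations. Call $M$ an \emph{$N$-star} if it can be partitioned into clusters $X$ of at most $N$ points, with positive weights $w_X\ge\diam X$, so that
\[
(w_X+w_{X'})/N\le d(p,q)\le w_X+w_{X'}\qquad\text{for } p\in X,\ q\in X'\ne X.
\]
Weighted paging is the case $N=1$.

\begin{theorem}\label{thm:stars}
The $k$-server problem has covering formulations of uniformly bounded loss on a family $\mathcal M$, for all $k$ and $C_0$, if and only if there is an $N$ such that every space in $\mathcal M$ is an $N$-star.
\end{theorem}

In the worst case the loss is as large as it can be, and packing constraints do not repair this. Packing--covering formulations are defined in Section~\ref{sec:packing}.

\begin{theorem}\label{thm:loss}
For every large $k$ there are metric spaces with $k+1$ points of each of the following kinds:
\begin{itemize}
\item[(a)] a space on which every covering formulation has loss $\Omega(\log^2k)$;
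\item[(b)] an HST of depth two on which every covering formulation has loss $\Omega(\log k)$;
\item[(c)] for each $\epsilon\in(0,1]$ with $\epsilon k$ large, a space on which every packing--covering formulation with slack $\epsilon$ has loss $\Omega(\log^2(\epsilon k))$.
\end{itemize}
\end{theorem}

Any $\rho$-competitive algorithm gives a trivial formulation with loss $\rho$: take unit costs, require $\sum_ix_i\ge\OPT(r_1,\dots,r_t)$, and let the rounding ignore $x$. Hence (a) and (b) are tight by the MTS algorithms of \citet{BCLL21}, and by \citet{OpenAI26} no metric is worse than (a). On these spaces, then, rounding an arbitrary online solution of any covering LP is as hard as solving $k$-server from scratch. The theorem does not restrict methods that steer the LP solution and the servers together, such as that of \citet{GKP21}.

\subsection{Organization}

Section~\ref{sec:alg} contains the algorithms and proves Theorems~\ref{thm:tree} and~\ref{thm:positive}. Section~\ref{sec:hard} finds hard subspaces in every family that is not shallow and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:cover} proves Theorems~\ref{thm:stars} and~\ref{thm:loss}.

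\section{Trees of bounded depth}\label{sec:alg}

We maintain a mixture of the predictors, but follow it only up to a small relative error in each coordinate. We then turn the approximate mixture into an exact allocation of servers by being slightly more cautious at each level of the tree.

Several ingredients have precedents. The shifted entropy, the encoding of server counts by thresholds, and the idea of keeping servers at inner vertices appear in \citet{BBMN15} and \citet{BCLLM18}. Entropic projections with slack are used by \citet{BBLS23}. Closest is the tree allocation of \citet{OpenAI26}, which tracks the posterior distribution of a hidden optimum's server counts and draws slack from superadditive functions of these distributions, at a loss of $O(\log k)$. What removes $k$ here is that we discard \emph{predictors} of small weight, with a threshold that depends on the level (Lemma~\ref{lem:ladder}). The mixture itself comes from a convex program in $\ell$ variables.

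\subsection{Tracking a mixture of predictions}

Let $I$ be a finite index set and $\|x\|=\sum_{i\in I}w_i|x_i|$ with $w\ge0$. Given $\eta\in(0,1/2]$ and $\delta>0$, we say that a number $x$ \emph{approximates} $m$ if
\[
|x-m|\le\eta(x+\delta).
\]
Put $L=\eta^{-1}\ln(1+1/\delta)$.

\begin{lemma}\label{lem:track}
Let $x_0=y_0\in[0,1]^I$. Suppose that at each time $t$ we receive vectors $y_t^1,\dots,y_t^\ell\in[0,1]^I$ and costs $f_t\in\R_{\ge0}^\ell$. A deterministic online algorithm can choose a distribution $\mu_t$ on $[\ell]$ and a vector $x_t\in[0,1]^I$ that approximates $\sum_s\mu_t(s)y_t^s$ in every coordinate, such that for all $s_1,\dots,s_T\in[\ell]$, with $y_t=y_t^{s_t}$,
\[
\sum_{t=1}^T\bigl(\|x_t-x_{t-1}\|+\langle\mu_t,f_t\rangle\bigr)\le\sum_{t=1}^T\bigl(L\|y_t-y_{t-1}\|+f_t(s_t)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $t$, write $x=x_{t-1}$, and drop the index $t$. The numbers that approximate $m\in[0,1]$ form the interval $\bigl[\frac{m-\eta\delta}{1+\eta},\frac{m+\eta\delta}{1-\eta}\bigr]$, which contains $m$. Let $X_i(m)$ be its point closest to $x_i$. This point lies between $x_i$ and $m$, and
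\[
G_i(m)=\frac1\eta\ln\frac{X_i(m)+\delta}{x_i+\delta}
\]
is continuous and non-decreasing. The algorithm chooses a distribution $\mu$ minimizing the convex function
\[
\langle\mu,f\rangle+\sum_iw_i\int_0^{m_i}G_i(\xi)\,d\xi,\qquad\text{where } m=\sum_s\mu(s)y^s,
\]
and moves to $x'$ with $x'_i=X_i(m_i)$. At the minimum, the derivative towards each vertex $s$ of the simplex is non-negative:
\begin{equation}\label{eq:opt}
f(s)-\langle\mu,f\rangle+\sum_iw_iG_i(m_i)(y^s_i-m_i)\ge0.
\end{equation}

We use the potential $\Phi(x,y)=\sum_iw_i\phi(x_i,y_i)$, where
\[
\phi(a,b)=\frac1\eta\Bigl((b+\delta)\ln\frac{b+\delta}{a+\delta}+a-b\Bigr)\ge0.
\]
On $[0,1]^2$ we have $|\partial_b\phi|\le L$ and $\partial_a\phi=\frac{a-b}{\eta(a+\delta)}$. As $a$ travels from $x_i$ to $x_i'$, it moves towards $m_i$, and it does not approximate $m_i$ until it arrives. So $|\partial_a\phi(a,m_i)|\ge1$ on the way, and $\phi(x_i',m_i)-\phi(x_i,m_i)\le-|x_i'-x_i|$. Moreover, $\phi(x_i',b)-\phi(x_i,b)$ is affine in $b$ with slope $-G_i(m_i)$. With \eqref{eq:opt}, this gives for every $s$
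\begin{align*}
\Phi(x',y^s)-\Phi(x,y^s)&\le-\|x'-x\|-\sum_iw_iG_i(m_i)(y_i^s-m_i)\\
&\le-\|x'-x\|-\langle\mu,f\rangle+f(s).
\end{align*}
Take $s=s_t$, add $\Phi(x_{t-1},y_t)-\Phi(x_{t-1},y_{t-1})\le L\|y_t-y_{t-1}\|$, and sum over $t$. The lemma follows since $\Phi(x_0,y_0)=0$ and $\Phi\ge0$.
\end{proof}

When the predictions are $0/1$ vectors, each coordinate of $x$ approximates $\mu(S)$ for a set $S$ of predictors. The errors in different coordinates are unrelated. The next lemma places all coordinates between two measures that do not depend on $S$.

\begin{lemma}\label{lem:ladder}
Let $h\ge1$ and $\epsilon\in(0,1]$. There are $\eta,\delta$ with $L=O(\epsilon^{-1}h^2\log(\ell/\epsilon))$ and $2$-Lipschitz functions $g_1,\dots,g_h$ with the following property. For every distribution $\mu$ on $[\ell]$ there are measures $\nu_0\le\dots\le\nu_h\le(1+\epsilon)\mu$ with $\nu_0([\ell])\ge1$ such that, whenever $x$ approximates $\mu(S)$ for some $S\subseteq[\ell]$,
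\[
\nu_{j-1}(S)\le g_j(x)\le\nu_j(S)\qquad\text{for } j=1,\dots,h.
\]
\end{lemma}

\begin{proof}
Set
\[
\kappa=1+\frac{\epsilon}{4h},\quad\eta=\frac{\kappa-1}{\kappa+1},\quad a_j=\frac{\kappa^j}{1-\epsilon/4},\quad\tau_j=\frac{\epsilon}{(4\ell)^{j+1}},\quad\delta=\tau_h.
\]
Then $L$ is as claimed, $\kappa=\frac{1+\eta}{1-\eta}$, and $a_h\le(1-\epsilon/4)^{-2}\le1+\epsilon$. Define
\[
\nu_j(s)=a_j\bigl(\mu(s)-\tau_j\bigr)_+,\qquad g_j(x)=a_{j-1}\bigl((1+\eta)x+\eta\delta-\tau_{j-1}\bigr)_+.
\]
The slope of $g_j$ is at most $a_j\le2$, and $\nu_0([\ell])\ge a_0(1-\ell\tau_0)=1$. With $m=\mu(S)$ we have
\[
a_j(m-\ell\tau_j)_+\le\nu_j(S)\le a_j(m-\tau_j)_+.
\]
If $x$ approximates $m$, then $m\le(1+\eta)x+\eta\delta\le\kappa(m+\delta)$. The first of these inequalities gives $g_j(x)\ge\nu_{j-1}(S)$. The second gives $g_j(x)\le a_j(m+\delta-\tau_{j-1}/\kappa)_+$. This is at most $\nu_j(S)$, because $\tau_{j-1}/\kappa\ge2\ell\tau_j\ge\ell\tau_j+\delta$.
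\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Encode $y\in\R^n_{\ge0}$ by the indicators $\mathbf 1[y_i\ge\theta]$ for $\theta>0$, with weight $w_i\,d\theta$. This preserves distances. Apply Lemma~\ref{lem:track} with $f_t=0$ and the parameters of Lemma~\ref{lem:ladder} for $h=1$. The algorithm treats thresholds with the same history identically, so at any time there are effectively finitely many coordinates. Output $z_i=\int_0^\infty g_1(x_{i,\theta})\,d\theta$. Integrating the bounds of Lemma~\ref{lem:ladder} gives
\[
\sum_s\nu_0(s)y^s\le z\le(1+\epsilon)\sum_s\mu(s)y^s.
\]
The left inequality implies the covering constraints, and the right one implies the packing constraints with slack $\epsilon$. The movement of $z$ is at most $2L\cdot\DYN$.
\end{proof}

\subsection{From the mixture to servers}

We use the following rounding theorem.

\begin{proposition}[{\citealp[Section~5.2]{BBMN15}}]\label{prop:bbmn}
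Let $M$ be an HST whose edge lengths decrease by a factor $6$ per level. Vectors $z_t\in[0,1]^M$ of total mass $k$, with $z_0$ the indicator of $C_0$, can be turned online into random configurations $C_t$ with $\Pr[p\in C_t]=z_t(p)$ and expected movement $O(\sum_tW(z_{t-1},z_t))$.
\end{proposition}

A standard argument lets servers wait at auxiliary points outside $M$.

\begin{lemma}\label{lem:round}
Let $\zeta_0,\zeta_1,\dots$ be measures of mass $k$ on a finite space $M'\supseteq M$, given online, with $\zeta_t(p)\le1$ for $p\in M$. If $M$ is $D$-equivalent to an ultrametric, one can maintain configurations $C_t\subseteq M$ with $\Pr[p\in C_t]\ge\zeta_t(p)$ for all $p\in M$ and $t\ge1$, at expected movement cost $O(D)\sum_tW(\zeta_{t-1},\zeta_t)$ plus a constant.

If $k=n-1$, or if all $\zeta_t$ are integral, this holds for every $M$ with $1$ in place of $O(D)$. In the integral case the algorithm is deterministic.
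\end{lemma}

\begin{proof}
Let $z_0$ be the indicator of $C_0$. At time $t$, take an optimal transport from $z_{t-1}$ to $\zeta_t$ that moves mass only from points of excess to points of deficit, and carry out the part that ends in $M$. The result $z_t\in[0,1]^M$ dominates $\zeta_t$ on $M$, and
\[
W(z_{t-1},z_t)+W(z_t,\zeta_t)\le W(z_{t-1},\zeta_t)\le W(z_{t-1},\zeta_{t-1})+W(\zeta_{t-1},\zeta_t).
\]
So $z$ moves no more than $\zeta$, up to an additive constant. Every ultrametric is $O(1)$-equivalent to an HST as in Proposition~\ref{prop:bbmn}, which proves the first claim. If $k=n-1$, then $1-z_t$ is a distribution of the hole, and we follow it by optimal couplings. If all $\zeta_t$ are integral, the transports can be chosen integral, and $z_t$ is itself a configuration.
\end{proof}

Now let $M$ be a tree of depth $h$. For a non-root vertex $v$, let $w_v$ be the length of the edge above $v$, and let $M_v$ be the set of leaves in its subtree. Encode a configuration $C$ by
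\[
y(C)_{v,i}=\mathbf 1\bigl[\,|C\cap M_v|<i\,\bigr]\qquad(i=1,\dots,k),
\]
and give coordinate $(v,i)$ the weight $w_v$. Then $\|y(C)-y(C')\|=\sum_vw_v\bigl||C\cap M_v|-|C'\cap M_v|\bigr|$, which is the matching distance. Algorithm~\ref{alg:tree} uses the parameters of Lemma~\ref{lem:ladder} with $\epsilon=1$. At time $0$ we regard all predictors as being in $C_0$.

\begin{algorithm2e}
\caption{Mixing on a tree of depth $h$}\label{alg:tree}
\ForEach{$t=1,\dots,T$}{
pass the vectors $y(C_t^s)$ and the service costs $f_t(s)$ of the predictions to Lemma~\ref{lem:track}, and receive $x$\;
$q_v:=\sum_{i=1}^k\bigl(1-g_j(x_{v,i})\bigr)_+$ for each $v$ of depth $j\ge1$, and $q_{\mathrm{root}}:=k$\;
$\zeta_t(v):=q_v-\sum_{v'\text{ child of }v}q_{v'}$ for each vertex $v$\;
move the servers by applying Lemma~\ref{lem:round} to $\zeta_t$\;
}
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
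\emph{Randomized algorithms.} We first show that $\zeta_t\ge0$. For $Y\in\{0,\dots,k\}^\ell$ and a measure $\nu$ on $[\ell]$ of mass at least $1$, let
\[
R_\nu(Y)=\min\bigl\{\langle\lambda,Y\rangle: 0\le\lambda\le\nu,\ \lambda([\ell])=1\bigr\}=\sum_{i=1}^k\bigl(1-\nu(\{s:Y(s)<i\})\bigr)_+.
\]
To see the equality, write $\langle\lambda,Y\rangle=\sum_i\lambda(\{s:Y(s)\ge i\})$. Each term is at least the corresponding term on the right, and filling $\lambda$ in order of increasing $Y(s)$ makes all of them equal. Being a minimum of linear functions, $R_\nu$ is superadditive.

Let $Y_v(s)=|C_t^s\cap M_v|$ and $S_{v,i}=\{s:Y_v(s)<i\}$. Since $x_{v,i}$ approximates $\mu_t(S_{v,i})$, Lemma~\ref{lem:ladder} gives
\begin{equation}\label{eq:sandwich}
R_{\nu_j}(Y_v)\le q_v\le R_{\nu_{j-1}}(Y_v)\qquad\text{for $v$ of depth $j\ge1$.}
\end{equation}
The left inequality also holds at the root, where $j=0$ and $Y_v\equiv k$. Summing over the children $v'$ of an inner vertex $v$ of depth $j$, we get
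\begin{equation}\label{eq:super}
\sum_{v'}q_{v'}\le\sum_{v'}R_{\nu_j}(Y_{v'})\le R_{\nu_j}(Y_v)\le q_v.
\end{equation}
Hence $\zeta_t$ is a measure of mass $k$ on the vertices of the tree. At a leaf $p$, \eqref{eq:sandwich} gives $1-2\mu_t(S_{p,1})\le\zeta_t(p)\le1$. So $p$ is uncovered with probability at most $2\mu_t(S_{p,1})$, and the expected service cost is at most $2\langle\mu_t,f_t\rangle$. In particular, a point of infinite penalty is covered with probability $1$.

The subtree of $v$ has mass $q_v$, so $W(\zeta_{t-1},\zeta_t)\le2\|x_t-x_{t-1}\|$. By Lemma~\ref{lem:track}, the service cost and the movement of $\zeta$ together are at most $2L\cdot\DYN$, where $L=O(h^2\log\ell)$. Lemma~\ref{lem:round} loses only a constant factor for MTS and for HSTs. In any tree of depth $h$, a chain between two leaves must cross the longest edge of the path between them. Thus $u\ge d/(2h)$, and the lemma loses $O(h)$.

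\emph{Deterministic algorithms.} Use instead $\tau_j=\ell^{-1}(8\ell)^{-j}$, $\eta=1/3$ and $\delta=\tau_h$. The sets $H_j=\{s:\mu_t(s)\ge\tau_j\}$ are non-empty. For $v$ of depth $j$, the approximation guarantee gives
\begin{align*}
S_{v,i}\cap H_{j-1}\ne\emptyset&\ \Longrightarrow\ x_{v,i}\ge\tau_{j-1}/2,\\
S_{v,i}\cap H_j=\emptyset&\ \Longrightarrow\ x_{v,i}\le2\ell\tau_j=\tau_{j-1}/4.
\end{align*}
Keep a bit for each $(v,i)$, initially $y(C_0)_{v,i}$. Set it to $1$ when $x_{v,i}\ge\tau_{j-1}/2$, set it to $0$ when $x_{v,i}\le\tau_{j-1}/4$, and otherwise leave it. Let $q_v$ be the number of zero bits of $v$. Then \eqref{eq:sandwich} holds with $\min_{s\in H_j}Y(s)$ in place of $R_{\nu_j}(Y)$. This function is also superadditive, so \eqref{eq:super} holds and $\zeta_t$ is an integral measure.

Each flip of a bit requires $x_{v,i}$ to move by at least $\tau_{j-1}/4\ge\tau_h$. A leaf is uncovered only if some predictor in $H_h$ leaves it uncovered, so the service cost is at most $\langle\mu_t,f_t\rangle/\tau_h$. By Lemmas~\ref{lem:track} and~\ref{lem:round}, the ratio is at most $L/\tau_h=\ell^{O(h)}$.
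\end{proof}

\section{Hardness for all other metrics}\label{sec:hard}

Let $K\ge2$. Two disjoint sets $X_0,X_1\subseteq M$ are \emph{$K$-separated} if
\[
d(X_0,X_1)\ge K\max\{\diam X_0,\diam X_1\}.
\]
A \emph{$K$-binary set of height $0$} is a single point. One of height $h+1$ is the union of two $K$-separated $K$-binary sets of height $h$, called its \emph{halves}. The two halves may have very different diameters. We show that these sets are the only obstruction to being shallow, and then that they are hard.

\subsection{Metrics without large binary sets}\label{sec:structure}

In this subsection, assume that $M$ contains no $K$-binary set of height $h\ge1$. Put $\Lambda=2K+4$, $D=\Lambda^h$ and $\sigma=KD$.

\begin{lemma}\label{lem:chain}
We have $u\le d\le Du$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that if a chain with steps of length at most $r>0$ starts at $p$ and reaches distance $\Lambda^jr$ from $p$, then the closed ball of radius $\Lambda^jr$ around $p$ contains a $K$-binary set of height $j$. The case $j=h$ proves the lemma.

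For $j=0$ take $\{p\}$. For the step to $j+1$, let $R=\Lambda^jr$. By induction there is a set $X_0$ of height $j$ within distance $R$ of $p$. Let $p'$ be the first point of the chain with $d(p,p')\ge(2K+2)R$. Then $d(p,p')\le(2K+3)R$, so the rest of the chain reaches distance $R$ from $p'$. This gives a set $X_1$ of height $j$ within distance $R$ of $p'$. Both sets have diameter at most $2R$ and lie within distance $\Lambda R$ of $p$, and $d(X_0,X_1)\ge2KR$.
\end{proof}

Define a tree $\mathcal T$ whose vertices at level $j$ are the classes of the equivalence relation $u(p,q)\le\sigma^j$, ordered by inclusion. The integer $j$ ranges from a level at which all classes are singletons to one at which $M$ is a single class. Vertices with one child are kept. Lemma~\ref{lem:chain} implies two properties.
\begin{itemize}
\item[(T1)] If $p\ne q$ have their lowest common ancestor at level $j$, then $\sigma^{j-1}<d(p,q)\le D\sigma^j$.
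\item[(T2)] Two vertices that both lie at least two levels below their lowest common ancestor are $K$-separated.
\end{itemize}
For (T2), if that ancestor has level $j$, their distance exceeds $\sigma^{j-1}$ and their diameters are at most $D\sigma^{j-2}=\sigma^{j-1}/K$.

\begin{lemma}\label{lem:shallow}
$M$ is $4D\sigma$-equivalent to a tree of depth $2h$.
\end{lemma}

\begin{proof}
Assign ranks (Strahler numbers) to the vertices of $\mathcal T$. A leaf has rank $0$. An inner vertex has the maximum rank of its children, plus one if at least two children attain that maximum.

We claim that a vertex of rank $r\ge2j$ contains a $K$-binary set of height $j$. This is trivial for $j=0$. For $j\ge1$, take a lowest vertex of rank $r$ in its subtree. It has two children of rank $r-1$, and each of them has a child of rank at least $r-2$. Apply induction and (T2) to these two grandchildren. By the claim, the root has rank less than $2h$.

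Contract every edge whose ends have equal rank. Give each remaining edge the length $\sigma^j$, where $j$ is the level of its upper end in $\mathcal T$. Ranks strictly decrease along these edges, so the depth is less than $2h$. An inner vertex of rank $0$ has only one child, so the points of $M$ are still distinct leaves. If the lowest common ancestor of $p$ and $q$ has level $j$, then at most one edge to its children was contracted. The new distance between $p$ and $q$ therefore lies between $\sigma^j$ and $2\sum_{i\le j}\sigma^i\le4\sigma^j$. Comparing with (T1) proves the lemma.
\end{proof}

\subsection{Lower bounds on binary sets}

We use $|X|-1$ servers on a set $X\subseteq M$ and describe configurations by their hole. Lower bounds for this problem carry over to $k$-server on $M$, since lazy algorithms stay in $X$. They carry over to MTS on $M$ by putting infinite penalties outside $X$.

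The deterministic bound is an averaging argument in the spirit of \citet{FFKRRV98} and \citet{CK19}.

\begin{lemma}\label{lem:det}
On a $2^\ell$-binary set of height $\ell$, every deterministic algorithm with $\ell$ predictors has ratio at least $2^{\ell-1}$ against $\DYN$.
\end{lemma}

\begin{proof}
Repeatedly splitting the set into its halves gives a binary hierarchy. Fix a representative point in each of its members. The adversary always requests the algorithm's hole $p$, and predicts the representatives of the $\ell$ maximal members that avoid $p$.

Each of the $2^{\ell-1}$ members $Q$ of height $1$ defines a solution that follows the predictions. If $p\in Q$, its hole is the other point of $Q$. Otherwise it is the representative of the maximal member that contains $Q$ and avoids $p$.

Consider consecutive requests $p,p'$, between which the algorithm pays $d(p,p')$. Let $Z$ be the smallest member containing both. Solutions with $Q\not\subseteq Z$ do not move. If $Z$ has height $1$, one solution moves, by $d(p,p')$. Otherwise each solution with $Q\subseteq Z$ moves within one half of $Z$ and pays at most $2^{-\ell}d(p,p')$. So all solutions together pay at most the cost of the algorithm plus a constant, and that cost tends to infinity.
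\end{proof}

The randomized bound sends requests to a random half, as in the lower bounds of \citet{BKRS00} and \citet{BBM06}. To make the recursion work we allow the algorithm to quit for a fee, like the escape price of \citet{BCR23}.

\begin{definition}
A \emph{$(\rho,B,\ell)$-block} on $X$ consists of a point $o\in X$, a value $a>0$, and a finitely supported distribution over request sequences in $X$. Each request comes with $\ell$ predicted holes different from it. We require the following.
\begin{itemize}
\item[(i)] The shortest walk that starts at $o$, visits a predicted hole at each request, and returns to $o$ has expected length at most $a/\rho$.
\item[(ii)] From any initial hole, every online algorithm pays at least $a$ in expectation, even if it may quit at any time for a fee of $B\diam X$.
\end{itemize}
\end{definition}

Blocks can be repeated to match any larger scale. Given $\Delta>0$ and a block of value $a$ on $X$, a \emph{round on $X$} consists of $\lceil\Delta/(2a)\rceil$ independent copies of the block.

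\begin{lemma}\label{lem:rounds}
Let $X\subsetneq Y$ carry a $(\rho,B,\ell)$-block, let $\theta\in(0,1]$, and suppose that
\[
2B\diam X/\theta\le\Delta\le d(X,Y\setminus X).
\]
The walks in (i) for one round on $X$ have expected total length at most $(1+\theta)\Delta/(2\rho)$. An online algorithm on $Y$ whose hole starts in $X$ pays at least $\Delta/2$ in expectation during the round, even if it may quit for a fee of $\Delta$.
\end{lemma}

\begin{proof}
Quitting at once shows that $a\le B\diam X\le\theta\Delta/2$, which gives the first claim. For the second, treat a move of the hole out of $X$ as quitting, since it costs at least $\Delta$. Charge $\Delta/2\ge B\diam X$ of the fee to the copy in which the algorithm quits, and charge $a$ to each later copy. The later charges sum to less than $\Delta/2$. By (ii), each copy now costs at least $a$ in expectation, conditioned on the past.
\end{proof}

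\begin{lemma}\label{lem:rand}
Let $\rho_h=\frac12+\frac{h-1}{520}$. For each $h\ge1$ there are $K_h$ and $B_h$ such that every $K_h$-binary set of height $h$ carries a $(\rho_h,B_h,h)$-block.
\end{lemma}

\begin{proof}
On $X=\{o,p\}$, request $o$ and then $p$, each time predicting the only feasible hole. With $a=d(o,p)$ this is a $(\frac12,1,1)$-block, and we take $K_1=2$.

For the step from $h$ to $h+1$, write $\rho=\rho_h$ and set
\[
m=\lceil128\rho\rceil\le130\rho,\qquad\theta=\frac1{8m},\qquad K_{h+1}=\max\{K_h,2B_h/\theta\}.
\]
Let $X$ have halves $X_0,X_1$ at distance $\Delta$, so that $\Delta\le\diam X\le2\Delta$. By induction the halves carry blocks, with base points $o_0,o_1$. The new block has base point $o_0$ and consists of $m^2$ rounds, each on an independent uniformly random half. During a round on $X_i$, one additional predictor keeps its hole at $o_{1-i}$.

With probability $1/2$, a round takes place on the half that holds the algorithm's hole. By Lemma~\ref{lem:rounds}, the algorithm pays at least $\Delta/4$ per round in expectation, and so at least $a:=m^2\Delta/4$ in total. This remains true if it may quit for a fee of $B_{h+1}\diam X$ with $B_{h+1}=m^2+1$: charge $\Delta$ to the current round and $\Delta/4$ to each later one.

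The offline walk goes to the half that receives fewer rounds and stays there until the end. A sum of $m^2$ independent random signs has expected absolute value at least $m/2$, so this half receives at most $\frac{m^2}2(1-\frac1{2m})$ rounds in expectation. The choice of the half is independent of the contents of the rounds. Including the trip there and back, the expected length of the walk is at most
\[
\frac{m^2}2\Bigl(1-\frac1{2m}\Bigr)\frac{(1+\theta)\Delta}{2\rho}+4\Delta
\le\frac a\rho\Bigl(1-\frac3{8m}+\frac{16\rho}{m^2}\Bigr)
\le\frac a\rho\Bigl(1-\frac1{4m}\Bigr).
\]
This is at most $a/\rho_{h+1}$, because $\rho/(1-\frac1{4m})\ge\rho+\frac{\rho}{4m}\ge\rho+\frac1{520}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On spaces of bounded size, both problems are task systems with boundedly many states, and have a constant deterministic ratio without predictions \citep{BLS92}.

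The upper bounds in the second row follow from Theorem~\ref{thm:tree}. For the lower bounds, take $\ell$ servers on $\ell+1$ points and let the predictors list all feasible holes, so that $\DYN=\OPT$. On any such space the deterministic ratio is at least $\ell$ \citep{MMS90} and the randomized ratio is $\Omega(\log\ell)$ \citep{BCR23}.

If $\mathcal M$ is not shallow, then by Lemma~\ref{lem:shallow}, for all $K$ and $\ell$ one of its spaces contains a $K$-binary set of height $\ell$. Lemma~\ref{lem:det} gives the deterministic lower bound. Repeating the block of Lemma~\ref{lem:rand} independently many times shows that the randomized ratio is at least $\rho_\ell\ge\ell/520$. The upper bounds in this row are known. \citet{ACEPS23} reduce mixing to layered graph traversal of width $\ell$, which has randomized ratio $O(\ell^2)$ \citep{BCR22} and deterministic ratio $2^{O(\ell)}$ \citep{FFKRRV98,CT26}.
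\end{proof}

\section{Covering LPs for \texorpdfstring{$k$}{k}-server}\label{sec:cover}

Trees of depth two admit logarithmic mixing, so no lower bound for mixing can rule out a covering formulation on them. We use a different argument. A covering LP can hold two solutions at once, and it is feasible as long as one of them is up to date. It can therefore postpone the decisions of the other solution until they can be made with hindsight.

\subsection{Lower bound for arbitrary formulations}

We need two known results.

\begin{proposition}[\citealp{BCR23}]\label{prop:bcr}
The randomized competitive ratio of the $(n-1)$-server problem is $\Omega(\log n)$ on every $n$-point metric. For every $n$, it is $\Omega(\log^2n)$ on some $n$-point metric.
\end{proposition}

\begin{proposition}[\citealp{EFKR10}]\label{prop:strict}
On every metric and from every initial configuration, there is a deterministic $k$-server algorithm of cost at most $(4k-2)\OPT$, with no additive term.
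\end{proposition}

\begin{lemma}\label{lem:yao}
If no randomized $(|X|-1)$-server algorithm on $X$ is $(4\rho+1)$-competitive, then $X$ carries a $(\rho,12|X|,|X|-1)$-block whose sequences all have the same length.
\end{lemma}

\begin{proof}
Scale so that $\diam X=1$, and let the predictors list all feasible holes. Let $\mathcal S$ be the set of request sequences that can be served at cost at most $2$ from some initial hole.

Suppose that a randomized algorithm, free to choose its initial hole, pays at most $4\rho$ in expectation on every sequence in $\mathcal S$. Cut any input into phases, ending a phase as soon as its optimum from a free initial hole is at least $1$. Every phase lies in $\mathcal S$. Restarting the algorithm in each phase is then $(4\rho+1)$-competitive, a contradiction.

A randomized algorithm can be described by a distribution of the hole for each request prefix. These descriptions form a compact space, on which the cost of each sequence, a sum of earth mover's distances, is continuous. So there is already a finite subset of $\mathcal S$ on which no algorithm guarantees cost $4\rho$. By the minimax theorem, some distribution on this subset makes every algorithm pay at least $a:=4\rho$. Repeat last requests to equalize the lengths.

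Condition (i) holds for any $o$, since the walk has length at most $4$. For (ii), an algorithm that quits could instead finish using Proposition~\ref{prop:strict}. The remaining optimum is at most $3$, so this costs less than $12|X|$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $X_0,X_1\subseteq M$ be $2B$-separated, and let each carry a $(\rho,B,\cdot)$-block with sequences of equal length. Let $k=|X_0|+|X_1|-1$ and $C_0\subseteq X_0\cup X_1$. Then every covering formulation has loss at least $\rho/4$.
\end{lemma}

\begin{proof}
Let $\Delta=d(X_0,X_1)$. The input starts with a request at the initial hole. Then come $m$ rounds, each on an independent uniformly random set $X_i$. By Lemma~\ref{lem:rounds} with $\theta=1$, every online $k$-server algorithm pays at least $m\Delta/4$ in expectation.

Define lazy offline solutions $A_0$ and $A_1$ as follows. At the first request, $A_i$ moves its hole to a point of $X_i$. Afterwards, whenever its hole is requested, it moves the hole to the current point of the walk in (i) for the current block. Thus $A_i$ does not move during rounds on $X_{1-i}$, and its moves in any round are known when that round ends. By the triangle inequality and Lemma~\ref{lem:rounds},
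\[
\E[\cost(A_0)+\cost(A_1)]\le m\Delta/\rho+O(\diam M).
\]

Consider the following algorithm for the LP. After the first request it plays $\max\{x(1,A_0),x(1,A_1)\}$, with the maximum taken coordinatewise. At time $t$ in a round on $X_i$ that began at time $t_0+1$, it plays
\[
x(t)=\max\bigl\{x(t,A_{1-i}),\ x(t_0,A_i)\bigr\}.
\]
This algorithm is online. Indeed, the first request of a round reveals its set and hence its length, and by (F1) both vectors are determined by the requests so far. It is monotone, because the time at which each of $A_0,A_1$ is evaluated never decreases. It is feasible, because $x(t)$ dominates $x(t,A_{1-i})$ and has entries at most $1$. On inputs of any other form, let it continue in any feasible way.

Its cost is at most $\cost(A_0)+\cost(A_1)$. By (F2), $m\Delta/4$ is at most $\gamma m\Delta/\rho$ plus a constant, for all $m$. Hence $\gamma\ge\rho/4$.
\end{proof}

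\begin{proof}[Proof of Theorem~\ref{thm:loss}(a) and (b)]
Take spaces with $\lfloor(k+1)/2\rfloor$ and $\lceil(k+1)/2\rceil$ points, set all distances between them to one sufficiently large value, and apply Lemmas~\ref{lem:yao} and~\ref{lem:two}. For (a), use the hard spaces of Proposition~\ref{prop:bcr}. For (b), use uniform metrics.
\end{proof}

\subsection{The metrics that have a formulation}

\begin{lemma}\label{lem:isstar}
Let $K,N\ge2$. If $M$ contains no two $K$-separated sets of $N$ points each, then $M$ is an $N'$-star for some $N'$ that depends only on $K$ and $N$.
\end{lemma}

\begin{proof}
We may assume that $|M|\ge N$. There is no $K$-binary set of height $h=\lceil\log_2N\rceil+1$, so the tree $\mathcal T$ of Section~\ref{sec:structure} is available. Call a vertex \emph{large} if it has at least $N$ points, and let $P$ be the path from the root to a large vertex of lowest level. By (T2), every large vertex lies on $P$ or has its parent on $P$.

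Let the clusters be the vertices that are not large but have a large parent. They partition $M$, and every ancestor at least two levels above a cluster lies on $P$. Consider points $p,q$ in distinct clusters, the higher of which has level $j$. Their lowest common ancestor has level $j+1$ or $j+2$, so $\sigma^j<d(p,q)\le D\sigma^{j+2}$ by (T1). Give each cluster at level $j$ the weight $D\sigma^{j+2}$, and take $N'=\max\{N,2D\sigma^2\}$.
\end{proof}

For the converse, we extend the weighted paging LP of \citet{BBN07}.

\begin{lemma}\label{lem:starlp}
On an $N$-star, the $k$-server problem has a covering formulation with loss $\poly(N)$.
\end{lemma}

\begin{proof}
Losing a factor $N$, assume that points in distinct clusters $X,X'$ are at distance exactly $w_X+w_{X'}$. Then $u\ge d/(2N)$. Indeed, a chain that enters or leaves a cluster $X$ has a step of length at least $w_X$, and a chain inside $X$ needs fewer than $N$ steps.

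\emph{The LP.} For each cluster $X$ and each $j\in\{0,\dots,|X|-1\}$, divide time into \emph{$(X,j)$-phases}. A phase ends with the first step after which its requests to $X$ cannot be served at cost less than $w_X$ by $j$ servers inside $X$, wherever they start. For $j=0$, every request to $X$ ends a phase. The $r$th phase has a variable $x_{X,j,r}$, of cost $w_X/(2N)$ if $r\ge2$ and of cost $0$ if $r=1$. Let $\xi_{X,j}(t)$ denote the variable of the phase containing $t$, except that $\xi_{X,0}(t)=0$ if $r_t\in X$. The constraint at time $t$ is
\[
\sum_{X,j}\xi_{X,j}(t)\ge n-k.
\]

\emph{Property (F1).} Set $x_{X,j,r}=1$ as soon as $A$ has at most $j$ servers in $X$ at some time of the phase. The terms of $X$ in the constraint then sum to at least the number of uncovered points of $X$, so the constraint holds.

Charge a move inside $X$ to $X$, and split the cost of a move between $X$ and $X'$ as $w_X+w_{X'}$. Suppose that $x_{X,j,r}$ is set to $1$, where $r\ge2$. Then either a server has entered or left $X$ since phase $r-1$ began, or $A$ served phase $r-1$ with at most $j$ servers inside $X$. In both cases $X$ was charged at least $w_X$ during phases $r-1$ and $r$. Each charge is used at most twice for each $j$, so $c^\intercal x\le\cost(A)$.

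\emph{Property (F2).} Fix a monotone algorithm, evaluate $\xi_{X,j}(t)$ at its current solution, and let $\bar x$ be its final solution. Within a phase, $\xi_{X,j}$ is non-decreasing, apart from a possible drop to $0$ in the last step. Its total variation is therefore at most $2\sum_r\bar x_{X,j,r}$.

For $1\le j<|X|$, simulate the $j$-server algorithm of Proposition~\ref{prop:strict} on the requests to $X$, restarting it from its current configuration in each $(X,j)$-phase. Call its configuration $F_{X,j}$, and put $F_{X,|X|}=X$. The optimum of a phase from any start is at most $(j+2)w_X$, so the simulated algorithm pays $O(N^2w_X)$ per phase.

Let $\pi_{X,j}=\min_{i<j}(1-\xi_{X,i})$ for $1\le j\le|X|$, and let $\pi_{X,|X|+1}=0$. Place on $X$ the measure
\[
\sum_{j=1}^{|X|}(\pi_{X,j}-\pi_{X,j+1})\,\mathbf 1_{F_{X,j}}.
\]
Every point gets mass at most $1$, and $r_t$ gets mass exactly $1$. The mass on $X$ is $\sum_j\pi_{X,j}\le|X|-\sum_j\xi_{X,j}$, so by the constraint the total is at most $k$. Put the remainder at an auxiliary center, at distance $w_X$ from the points of each cluster $X$. This defines $\zeta_t$.

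In each step, first update the coefficients. Routing through the center, this costs at most $2N^2w_X$ per unit of change in a value $\xi_{X,j}$. Then move the configurations $F_{X,j}$. For $j<|X|$, the coefficient of $F_{X,j}$ during its $r$th phase is $\pi_{X,j}-\pi_{X,j+1}\le\xi_{X,j}\le\bar x_{X,j,r}$. Altogether $\zeta$ moves $O(N^2)\sum_{X,j,r}w_X\bar x_{X,j,r}$, which is $O(N^3)\,c^\intercal\bar x$ plus a constant. Lemma~\ref{lem:round} with $D=2N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stars}]
Lemma~\ref{lem:starlp} gives one direction. Suppose that there is no $N'$ for which all spaces in $\mathcal M$ are $N'$-stars. By Lemma~\ref{lem:isstar}, for every $N$ some space in $\mathcal M$ contains two $24N$-separated sets of $N$ points. By Proposition~\ref{prop:bcr} and Lemmas~\ref{lem:yao} and~\ref{lem:two}, the loss on this space is $\Omega(\log N)$ for $k=2N-1$.
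\end{proof}

\subsection{Formulations with packing constraints}\label{sec:packing}

A \emph{packing--covering formulation with slack $\epsilon$ and loss $\gamma$} assigns a positive body to each request prefix, in any number of variables, and measures movement in a weighted $\ell_1$ norm. In place of (F1), every lazy solution $A$ is converted online into points $x(t,A)$ of the current bodies, with total movement at most $\cost(A)$ plus a constant. In place of (F2), every online algorithm that stays in the bodies with slack $\epsilon$ yields a $k$-server algorithm whose expected cost is at most $\gamma$ times its movement, plus a constant.

The maximum of two solutions may now be infeasible, and so may an outdated solution. We average many solutions instead, and lower the outdated one where necessary.

\begin{proof}[Proof of Theorem~\ref{thm:loss}(c)]
Let $q=\lceil2/\epsilon\rceil+1$. Split the $k+1$ points evenly into hard spaces $X_1,\dots,X_q$ from Proposition~\ref{prop:bcr}, at a sufficiently large mutual distance $\Delta$. By Lemma~\ref{lem:yao} they carry blocks with $\rho=\Omega(\log^2(\epsilon k))$. As in Lemma~\ref{lem:two}, request the initial hole, issue $m$ rounds on uniformly random sets $X_i$, and define solutions $A_1,\dots,A_q$. Every online algorithm pays at least $m\Delta/(2q)$ in expectation, while $\sum_i\E[\cost(A_i)]$ is at most $m\Delta/\rho$ plus a constant.

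After the first request, play the average of the points $x(1,A_i)$. In a round on $X_i$ that occupies the times $t_0+1,\dots,t_1$, set $v(t_0)=x(t_0,A_i)$ and
\[
v(t)=\min\bigl\{v(t-1),\ 2\,\E[x(t,A_i)\mid r_1,\dots,r_t]\bigr\},
\]
and play
\[
x(t)=\frac1{q-1}\Bigl(v(t)+\sum_{j\ne i}x(t,A_j)\Bigr).
\]
This is an online algorithm. The terms with $j\ne i$ already satisfy the covering constraints. The conditional expectation lies in the current body by convexity, so the packing constraints hold up to the factor $(q+1)/(q-1)\le1+\epsilon$.

To bound the movement, condition on the history before the round and on $i$, and fix a coordinate. Let $b$ be its value in $x(t_0,A_i)$, and let $V$ be its total variation in $x(\cdot,A_i)$ during the round. Its value in $x(t,A_i)$ is at least $b-V$. So $v$ decreases in this coordinate only if $b>0$ and the non-negative martingale $\E[V\mid r_1,\dots,r_t]$ exceeds $b/2$ at some time. By Doob's maximal inequality, this has probability at most $2\E[V]/b$. The decrease is at most $b$, so its expectation is at most $2\E[V]$.

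Bringing $v(t_1)$ to $x(t_1,A_i)$ after the round costs at most the decrease plus $V$. The $i$th summand thus moves at most $5\E[V]$ in expectation in this coordinate. Summing over coordinates and rounds, the expected movement of $x$ is at most $\frac5{q-1}\sum_i\E[\cost(A_i)]$ plus a constant. Letting $m\to\infty$ gives $\gamma\ge\frac{(q-1)\rho}{10q}\ge\rho/20$.
\end{proof}

\end{document}
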